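# Learning without a teacher from arbitrarily dependent categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patterns are drawn from finitely many categories. The sequence of categories has an arbitrary law, the patterns are independent given the categories, and any two category densities overlap by at least $\varepsilon$. An observer without a teacher estimates the conditional density of the next pattern given the past categories, which he never sees. For every class of such sources, we prove that the minimax cumulative Kullback–Leibler loss lies between $\varepsilon/2$ and $2$ times the redundancy of a problem with independent categories. Neither factor 2 can be improved in general. For known, uniformly linearly independent densities, we determine the classes whose conditional category probabilities can be learned almost surely in time average. A stationary ergodic law can be so learned if and only if its categories are conditionally independent given the tail $\sigma$-field.

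## § 1. Introduction and Summary

The subject of this paper is pattern classification by "learning without a teacher" when the categories at different instants are dependent. The model is that of [1]. There the Bayes decision at instant $t$ is determined by the category densities and by the vector $q_t$ of conditional probabilities of the present category given all earlier ones. The earlier categories are what a teacher would supply. In [1], $q_t$ is estimated without them by stochastic approximation, but the hypotheses force $q_t$ to converge to a constant vector, so that the dependence dies out. We allow any dependence, and ask when the teacher can be dispensed with and at what cost.

Let us recall the later work. Under the name of online label shift, Bai et al. [5] and Baby et al. [4] obtained minimax rates, up to logarithms, for a priori probabilities of bounded total variation. Universal prediction and filtering from noisy data [15], [16] allow general dependence, but compete with rules that also see only the noisy data. Ryabko [13] treats arbitrary classes of processes that are directly observed. For independent observations, the minimax cumulative loss is a redundancy and is governed by metric entropy [10], [17]. To our knowledge, no such description was available for arbitrary hidden dependence when the comparison is with an observer who has a teacher.

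Assume that any two category densities overlap by at least $\varepsilon$. Let $R_n$ be the minimax cumulative Kullback–Leibler loss without a teacher. Let $C_n$ be the same quantity when the whole sequence $(q_t)$ is drawn first and fresh categories are then drawn from it independently. Our results are the following.

1. For every class of sources and every $n$, with densities that may be unknown and time-variant,
$$\frac{\varepsilon}{2}\,C_n\le R_n\le 2\,C_n .$$
Neither 2 can be replaced by a smaller absolute constant (Theorem 4.2). For known densities whose likelihood ratios tend to 1, the two quantities are asymptotically equal (Theorem 4.3). Under regularity conditions, including a positive lower bound on $q_t$, $C_n$ also gives the order of the minimax number of extra misclassifications (Theorem 4.4).

2. For known, uniformly linearly independent densities, $(q_t)$ can be learned almost surely in time average throughout a class if and only if its paths lie in a single set of subexponential covering growth (Theorem 5.2). The criterion does not involve the densities. A teacher who answers at random 99 times in 100 therefore makes no further class learnable.

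3. For the same densities, a stationary ergodic law is learnable in this sense if and only if the categories are conditionally independent given their tail $\sigma$-field. One estimator serves for all such laws (Theorem 6.1).

The lower bound in 1 is the main point. It holds for each individual law, however long its memory. Thus the way in which $q_t$ is produced from the past categories can help an observer by at most a constant factor.

The auxiliary sample that we use is the decoupled tangent sequence of martingale theory [6]. The idea of absorbing an information term by strong data processing goes back to the theory of common randomness [9], [2]. Austin's decomposition into near-product measures [3] and Furstenberg's perfect filtering of zero-entropy signals [8] are related in spirit to 2 and 3. Our algorithms are Bayes mixtures, and we make no claim about their computational cost.

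Section 2 collects lemmas and Section 3 sets out the problem. Section 4 treats the mean loss, Section 5 convergence with probability one, and Section 6 stationary categories.

## § 2. Preliminaries

Densities are taken with respect to a $\sigma$-finite measure on a standard Borel space, for instance Lebesgue measure on $R^m$. We write $D(a\|b)=\int a\log(a/b)$, and $I$ for mutual information. We use freely the chain rules, the joint convexity of $D$, Pinsker's inequality $(\int|a-b|)^2\le2D(a\|b)$, and

$$\int c\,h\le D(c\|a)+\log\int a\,e^{h} \tag{2.1}$$

for densities $a,c$. If $a$ is a random density, $\bar a=E[a\mid\mathcal H]$, and $b$ is an $\mathcal H$-measurable density, then

$$E\,D(a\|b)=E\,D(a\|\bar a)+E\,D(\bar a\|b). \tag{2.2}$$

Let $S$ be the set of probability vectors on $\{1,\dots,s\}$, with the norm $|z|=\sum_i|z(i)|$. Let $S_\kappa$ consist of those with all entries at least $\kappa>0$. For densities $f_1,\dots,f_s$ and $z\in S$, put $f_z=\sum_i z(i)f_i$.

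The first lemma is due to Cohen, Kemperman and Zbăganu; see [11, Theorem 1 and (7)].

**LEMMA 1.** *If $\int\min(f_i,f_j)\ge\varepsilon$ for all $i,j$, then $D(f_z\|f_w)\le(1-\varepsilon)D(z\|w)$ for all $z,w\in S$.*

The other three lemmas are of standard type.

**LEMMA 2.** *Let $a,b,c$ be densities with $a\le b/\kappa$. Put $\ell=2+\log(1/\kappa)$, and let $0<\beta\le1/2$. Then*

$$\int a\,(a/b)^{\beta}\le1+\beta e^{\beta\ell}D(a\|b),\qquad \int a\,(a/b)^{-\beta}\le1-\beta e^{-\beta\ell}D(a\|b), \tag{2.3}$$

$$D(c\|b)\le e^{\beta\ell}D(a\|b)+\frac2\beta D(c\|a). \tag{2.4}$$

PROOF. For $0\le u\le1/\kappa$ put
$$h(u)=u\log u-u+1,\qquad h_\lambda(u)=\lambda^{-1}\big[u^{1+\lambda}-1-(1+\lambda)(u-1)\big].$$
These functions vanish at 1 together with their first derivatives, and $h_\lambda''=(1+\lambda)u^\lambda h''$. The factor $(1+\lambda)u^\lambda$ is at most $e^{\beta\ell}$ for $\lambda=\beta$, and at least $e^{-\beta\ell}$ for $\lambda=-\beta$. Hence $h_\beta\le e^{\beta\ell}h$ and $h_{-\beta}\ge e^{-\beta\ell}h$. Setting $u=a/b$ and integrating against $b$ gives (2.3).

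For (2.4) we may assume $D(c\|a)<\infty$. Write $D(c\|b)=D(c\|a)+\int c\log(a/b)$, and apply (2.1) to $\beta\log(a/b)$, followed by (2.3). ∎

**LEMMA 3.** *For $w\in S$ and $0<\sigma\le1/2$, put $w^\sigma(i)=(1-\sigma)w(i)+\sigma/s$. Then, for all $z\in S$,*
$$D(f_z\|f_{w^\sigma})\le D(z\|w^\sigma)\le2\sigma+(s/\sigma)|z-w|.$$

PROOF. The first inequality is joint convexity. For the second, add $\log(z(i)/z^\sigma(i))\le2\sigma$ and $\log(z^\sigma(i)/w^\sigma(i))\le(s/\sigma)|z-w|$, and average over $i$ with the weights $z(i)$. ∎

The next bound is of the kind used in [10].

**LEMMA 4.** *If the densities $\rho_1,\dots,\rho_M$ satisfy $\int\sqrt{\rho_i\rho_k}\le1/M$ for $i\ne k$, then $\max_iD(\rho_i\|Q)\ge\log(M/4)$ for every density $Q$.*

PROOF. Let $\bar\rho$ be the mean of the $\rho_i$. From $\sum_k\rho_k/\rho_i\le(\sum_k\sqrt{\rho_k/\rho_i})^2$ and Jensen's inequality,
$$D(\rho_i\|\bar\rho)\ge\log M-2\log\sum_k\int\sqrt{\rho_i\rho_k}\ge\log(M/4).$$
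Now average over $i$ and use (2.2). ∎

## § 3. The formulation of the problem

At instant $t$ there is a category $\theta_t\in\{1,\dots,s\}$ and a pattern $x_t$. We write
$$\alpha^n=(\theta_1,\dots,\theta_n),\qquad \xi^n=(x_1,\dots,x_n),\qquad \mathcal H_n=\sigma(\alpha^n,\xi^n).$$
A *source* $P$ consists of an arbitrary law of $(\theta_t)$ and of densities $f^t_1,\dots,f^t_s$ for each $t$. Given all the categories, the patterns are independent and $x_t$ has density $f^t_{\theta_t}$. Put
$$q_t(i)=P[\theta_t=i\mid\alpha^{t-1}],\qquad p_t=f^t_{q_t}.$$
Given $\mathcal H_{t-1}$, the category $\theta_t$ has law $q_t$ and the pattern $x_t$ has density $p_t$.

We use two conditions, with constants $\varepsilon,\gamma>0$.

(F1) $\int\min(f^t_i,f^t_j)\ge\varepsilon$ for all $t,i,j$.

(F2) $\int|f^t_z-f^t_w|\ge\gamma|z-w|$ for all $t$ and all $z,w\in S$.

For densities that do not vary with $t$, (F1) says that no two are mutually singular. Likewise (F2) says that they are linearly independent, which is the determinant condition of [1].

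An *algorithm* $Q$ is a sequence of densities $g_t=g_t(\cdot\mid\xi^{t-1})$. We identify it with the joint densities $Q(\xi^n)=\prod_{t\le n}g_t(x_t\mid\xi^{t-1})$. Its loss is

$$L_n(Q)=\sum_{t=1}^nD(p_t\|g_t). \tag{3.1}$$

If $g_t=f^t_{w_t}$ with $w_t=w_t(\xi^{t-1})\in S$, we say that $Q$ has the *weights* $w_t$. Any such sequence $(w_t)$ is called an *estimator*.

Next we introduce the problem with independent categories. Given $(\alpha^n,\xi^n)$, draw $\zeta^n=(y_1,\dots,y_n)$ from the product density
$$\rho(\zeta^n)=\prod_{t\le n}p_t(y_t).$$
Thus the $q_t$ are kept, but the categories behind the $y_t$ are drawn afresh and influence nothing. If $Q$ is run on $\zeta^n$, its mean loss given $\alpha^n$ is

$$K_n(Q)=D(\rho\|Q)=\sum_{t=1}^nk_t,\qquad k_t=\int\rho(\zeta^{t-1})\,D\big(p_t\|g_t(\cdot\mid\zeta^{t-1})\big)\,d\zeta^{t-1}. \tag{3.2}$$

This is the redundancy of $Q$ for a product law, and it depends only on $p_1,\dots,p_n$. For a class $\mathcal P$ of sources, define
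$$R_n=\inf_Q\sup_{P\in\mathcal P}E\,L_n(Q),\qquad C_n=\inf_Q\sup_{P\in\mathcal P}E\,K_n(Q).$$
We say that the densities are *known* if all sources in $\mathcal P$ share them. For a single source, (2.2) gives

$$R_n=\sum_{t=1}^nI(\alpha^{t-1};x_t\mid\xi^{t-1}),\qquad C_n=I(\alpha^n;\zeta^n). \tag{3.3}$$

In this case an observer with a teacher has no loss, so $R_n$ is exactly the cost of having none.

Finally we relate estimation to classification, for known densities. A *decision rule* classifies $x_t$ with the help of $\xi^{t-1}$. Let $v_t(i)$ be the probability, given $\xi^{t-1}$, that it assigns a pattern with density $f^t_i$ to the category $i$. Its conditional probability of misclassification exceeds that of the Bayes rule with a teacher by
$$e_t=B_t(q_t)-q_t\cdot v_t,\qquad\text{where } B_t(z)=\int\max_i z(i)f^t_i .$$
If the rule is the Bayes rule for a vector $w_t$, then $v_t\in[0,1]^s$ is a subgradient of the convex function $B_t$ at $w_t$. There is a subgradient in $[0,1]^s$ at $q_t$ as well, so

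$$e_t=B_t(q_t)-B_t(w_t)-v_t\cdot(q_t-w_t)\le|q_t-w_t|. \tag{3.4}$$

Conversely, take any rule, and let $w_t$ minimize $\Phi(z)=B_t(z)-z\cdot v_t$ over a fixed compact set containing $q_t$. Since $\Phi\ge0$ and $e_t=\Phi(q_t)\ge\Phi(w_t)$,

$$e_t\ge\tfrac12B_t(q_t)+\tfrac12B_t(w_t)-B_t\Big(\frac{q_t+w_t}2\Big). \tag{3.5}$$

Here and below, minimizers over compact sets are chosen measurably.

## § 4. Learning without a teacher: the mean loss

From an algorithm $Q$ we construct a new algorithm $Q^*$. First we run $Q$ on patterns generated by $Q$ itself, which produces a random sequence of densities $g_1,g_2,\dots$. Then we take the law of this sequence as a prior, and form the Bayes algorithm for independent patterns. In formulas,

$$Q^*(\zeta^n)=\int Q(\xi^n)\,G(\zeta^n\mid\xi^n)\,d\xi^n,\qquad G(\zeta^n\mid\xi^n)=\prod_{t\le n}g_t(y_t\mid\xi^{t-1}). \tag{4.1}$$

These densities are consistent in $n$, and their construction uses no knowledge of the source. The conditional densities $g^*_t$ of $Q^*$ are averages of the $g_t$. In particular, if $Q$ has weights in $S_\kappa$ at instant $t$, so has $Q^*$.

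We state the main lemma under a change of measure, which will be needed in Section 5. Let $P'\ll P$ be any law of $(\alpha^n,\xi^n)$, with expectation $E'$. The functions $q_t$ and $p_t$ remain those defined by $P$, and $\zeta^n$ is drawn from $\rho$ as before. Put $\mathcal G_t=\sigma(\mathcal H_t,\zeta^n)$, so that $\mathcal G_t$ contains the *whole* auxiliary sample. Under $P'$, let

- $q'_t$ be the law of $\theta_t$ given $\mathcal H_{t-1}$;
- $r_t$ be the law of $\theta_t$ given $\mathcal G_{t-1}$;
- $\nu_t$ be the density of $x_t$ given $\mathcal G_{t-1}$.

**LEMMA 5.** *For every algorithm $Q$,*

$$E'K_n(Q^*)\le E'L_n(Q)+\sum_{t=1}^nE'D(\nu_t\|g_t), \tag{4.2}$$

$$\sum_{t=1}^nE'D(r_t\|q'_t)\le\min\{E'K_n(Q^*),\ n\log s\}. \tag{4.3}$$

PROOF. For (4.2) we may assume that the right side is finite. Omitting the index $n$, write
$$\frac{\rho(\zeta)}{Q^*(\zeta)}=\frac{\rho(\zeta)}{G(\zeta\mid\xi)}\cdot\frac{P'(\xi\mid\zeta)}{Q(\xi)}\cdot\frac{Q(\xi)G(\zeta\mid\xi)/Q^*(\zeta)}{P'(\xi\mid\zeta)},$$
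and take $E'\log$ of each factor. The left side gives $E'K_n(Q^*)$, and the first factor gives $E'L_n(Q)$. By the chain rule and convexity, the second gives
$$\sum_tE'D\big(P'(x_t\in\cdot\mid\xi^{t-1},\zeta)\,\|\,g_t\big)\le\sum_tE'D(\nu_t\|g_t).$$
The numerator of the third factor is a density in $\xi$, so its contribution is nonpositive. This proves (4.2).

With all informations computed under $P'$, the left side of (4.3) equals
$$\sum_tI(\theta_t;\zeta^n\mid\mathcal H_{t-1})\le I(\alpha^n,\xi^n;\zeta^n)=I(\alpha^n;\zeta^n).$$
The last quantity is at most $n\log s$. By (2.2) it is also at most $E'D(\rho\|Q^*)$. ∎

The one construction (4.1) now carries algorithms in both directions between the two problems.

**THEOREM 4.1.** *For every algorithm $Q$, every source satisfying (F1), and every $n$,*

$$E\,K_n(Q^*)\le\frac2\varepsilon\,E\,L_n(Q),\qquad E\,L_n(Q^*)\le2\,E\,K_n(Q). \tag{4.4}$$

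PROOF. In each inequality we may assume that the right side is finite.

Apply Lemma 5 with $P'=P$, so that $q'_t=q_t$. Given $\alpha^n$, all the $x$'s and $y$'s are independent. Hence $x_t$ has density $f^t_{\theta_t}$ given $\theta_t$ and $\mathcal G_{t-1}$, and $\nu_t=f^t_{r_t}$. Since $E[\nu_t\mid\mathcal H_{t-1}]=p_t$, (2.2) and Lemma 1 give
$$E\,D(\nu_t\|g_t)=E\,D(f^t_{r_t}\|f^t_{q_t})+E\,D(p_t\|g_t)\le(1-\varepsilon)E\,D(r_t\|q_t)+E\,D(p_t\|g_t).$$
Therefore
$$E\,K_n(Q^*)\le2E\,L_n(Q)+(1-\varepsilon)\min\{E\,K_n(Q^*),\ n\log s\}.$$
This shows first that $E\,K_n(Q^*)$ is finite, and then that the first inequality holds.

For the second, we have $Q^*(\xi^n)=\int Q(\zeta^n)G(\xi^n\mid\zeta^n)\,d\zeta^n$. Jensen's inequality with respect to $\rho$ gives

$$\sum_{t=1}^n\log\frac{p_t(x_t)}{g^*_t(x_t)}\le K_n(Q)+\sum_{t=1}^n\varphi_t(x_t), \tag{4.5}$$

where
$$\varphi_t(x)=\int\rho(\zeta^{t-1})\log\frac{p_t(x)}{g_t(x\mid\zeta^{t-1})}\,d\zeta^{t-1}.$$
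The function $\varphi_t$ is determined by $\alpha^{t-1}$. Hence $E[\varphi_t(x_t)\mid\mathcal H_{t-1}]=\int p_t\varphi_t=k_t$. Taking expectations in (4.5) and using (3.2) completes the proof. ∎

**THEOREM 4.2.** *For every class of sources satisfying (F1), and every $n$,*

$$\frac\varepsilon2\,C_n\le R_n\le2\,C_n. \tag{4.6}$$

*In neither inequality can 2 be replaced by a smaller constant valid for all $s$, $n$ and $\varepsilon$.*

PROOF. In (4.4), take the supremum over sources and then the infimum over $Q$. This gives (4.6).

For sharpness we use single sources with the categories $0,1,\dots,M$. The pattern equals the category with probability $1-\varepsilon$, and is blank otherwise. Let $\theta_1=A$ be uniform on $\{1,\dots,M\}$. Each later category is $A$ or $0$, according to a mechanism that is independent of the value of $A$. For $t\ge2$, both $x_t$ and $y_t$ then take at most three values given $A$. As $M\to\infty$, (3.3) therefore gives
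$$R_n=P[x_1\text{ is blank and }A\in\{x_2,\dots,x_n\}]\,\log M+O(1),$$
$$C_n=P[A\in\{y_2,\dots,y_n\}]\,\log M+O(1).$$

First take $n=3$, let $\theta_2=A$ with probability $u$, and let $\theta_3=\theta_2$. The two probabilities above are $\varepsilon u(1-\varepsilon^2)$ and $1-(1-u(1-\varepsilon))^2$. As $u\to0$, their ratio tends to $\varepsilon(1+\varepsilon)/2$. Letting $\varepsilon\to0$ settles the left inequality.

Next make $x_1$ always blank. At each $t\ge2$, let $\theta_t=A$ with probability $u$ as long as this has not yet happened, and let $\theta_t=0$ otherwise. The first probability tends to $1-\varepsilon$ as $n\to\infty$. The second is at most
$$1-\sum_{k\ge1}u(1-u)^{k-1}(1-u)^k=\frac1{2-u}.$$
Letting $u,\varepsilon\to0$ settles the right inequality. ∎

When the categories are hard to tell apart, the two problems have nearly the same loss.

**THEOREM 4.3.** *Assume that the densities are known and that $f^t_i\le e^\delta f^t_j$ for all $t,i,j$. Put $\tau=\delta e^{3\delta}$. Then, for every class and every $n$,*
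$$e^{-\tau}C_n\le R_n\le e^{\tau}C_n .$$

PROOF. Use $f^t_1\,dx$ as the reference measure at instant $t$. All mixtures $f^t_z$ then take values in $[e^{-\delta},e^\delta]$, and $|f^t_z-f^t_w|\le(e^\delta-1)|z-w|/2$ pointwise.

Draw the source from a finitely supported distribution $\Lambda$ on $\mathcal P$, and let $\mathcal F_t$ be generated by the source and $\alpha^t$. For $0\le c\le1$, let the patterns be independent given $\mathcal F_n$, with densities
$$h_t=(1-c)p_t+cf^t_{\theta_t}.$$
Given $\mathcal F_{t-1}$ and $\xi^{t-1}$, the pattern $x_t$ still has density $p_t$. Let $m_c$ be the density of $\xi^n$, and $\hat p_t$ the density of $x_t$ given $\xi^{t-1}$. Put
$$F(c)=E\log\frac{\prod_tp_t(x_t)}{m_c(\xi^n)}=\sum_tE\,D(p_t\|\hat p_t).$$
Then $F(1)$ and $F(0)$ are the least $\Lambda$-averages of $E\,L_n(Q)$ and $E\,K_n(Q)$. They are attained at $Q=m_1$ and $Q=m_0$.

Let $\xi_{-t}$ be $\xi^n$ with $x_t$ removed. Let $b_t$ be the law of $\theta_t$, and $a_t=(1-c)p_t+cf^t_{b_t}$ the density of $x_t$, both given $\mathcal F_{t-1}$ and $\xi_{-t}$. Let $\bar a_t$ be the density of $x_t$ given $\xi_{-t}$ alone. Since $E\log p_t(x_t)$ does not depend on $c$,
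$$F'(c)=-\int(\partial_cm_c)\log m_c=-\sum_tE\int(f^t_{\theta_t}-p_t)\log\bar a_t=-\sum_tE\int(f^t_{b_t}-p_t)\log\frac{\bar a_t}{\hat p_t}.$$
The second equality uses $\int(f^t_{\theta_t}-p_t)=0$, and the third uses $E[f^t_{\theta_t}-p_t\mid\xi^{t-1}]=0$. Put
$$U=\sum_tE\,D(b_t\|q_t),\qquad V=\sum_tE\,D(\bar a_t\|\hat p_t),\qquad W=\sum_tE\,D(a_t\|p_t).$$
We have $|\log(\bar a_t/\hat p_t)|\le e^\delta|\bar a_t-\hat p_t|$. The Pinsker and Cauchy–Schwarz inequalities thus give

$$|F'|\le(e^\delta-1)e^\delta\sqrt{UV}. \tag{4.7}$$

By convexity and (2.2), $V\le\sum_tE\,D(a_t\|\hat p_t)=W+F$. By the chain rule,
$$F+\sum_tE\log\frac{h_t(x_t)}{p_t(x_t)}=I(\mathcal F_n;\xi^n)\ge\sum_tI(\theta_t;\xi_{-t},x_t\mid\mathcal F_{t-1})=U+\sum_tE\log\frac{h_t(x_t)}{a_t(x_t)},$$
so that $U\le W+F$ too. Convexity and Lemma 1, with $\varepsilon=e^{-\delta}$, give $W\le(1-e^{-\delta})U$. Hence $U,V\le e^\delta F$, and (4.7) yields $|F'|\le\tau F$. Therefore
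$$e^{-\tau}F(0)\le F(1)\le e^\tau F(0).$$

It remains to show that $\sup_\Lambda F(1)=R_n$ and $\sup_\Lambda F(0)=C_n$. The densities $Q$ with values in $[e^{-n\delta},e^{n\delta}]$ form a weakly compact convex subset of $L^2$, which contains every $m_c$. On this set both averaged losses are convex and weakly lower semicontinuous in $Q$, and they are affine in $\Lambda$. Under these conditions Fan's minimax theorem [7] permits the exchange of $\min_Q$ and $\sup_\Lambda$, which gives both identities. ∎

We now pass to the probability of misclassification. Let $M_n$ be the infimum, over decision rules, of $\sup_{P\in\mathcal P}E\sum_{t\le n}e_t$.

**THEOREM 4.4.** *Assume that*

(i) *the densities are known and satisfy (F1) and (F2);*

(ii) *$q_t\in S_\kappa$ for all $t$ and all sources of the class;*

(iii) *each $B_t$ is twice continuously differentiable near $S_\kappa$ in $S$, and on $S_\kappa$ its second derivative in each direction $h$ parallel to $S$ lies between $a|h|^2$ and $b|h|^2$, where $a>0$.*

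*Then*
$$\frac{a\kappa\varepsilon}{16}\,C_n\le M_n\le\frac{8b}{\gamma^2}\,C_n .$$

PROOF. Given a rule, choose $w_t\in S_\kappa$ as in (3.5). Since $D(q_t\|w_t)\le|q_t-w_t|^2/\kappa$,
$$e_t\ge\frac a8|q_t-w_t|^2\ge\frac{a\kappa}8D(p_t\|f^t_{w_t}).$$
Hence $M_n\ge a\kappa R_n/8$.

Given an algorithm, let $w_t\in S_\kappa$ minimize $\int|f^t_w-g_t|$. Then $\gamma|q_t-w_t|\le2\int|p_t-g_t|$. By (3.4) and Pinsker's inequality, the Bayes rule for $w_t$ has
$$e_t\le\frac b2|q_t-w_t|^2\le\frac{4b}{\gamma^2}D(p_t\|g_t).$$
Hence $M_n\le4bR_n/\gamma^2$. Now apply (4.6). ∎

For two categories with fixed densities, the second derivative of $B$ in $z(1)$ is the density of $f_2/(f_1+f_2)$ under the measure $(f_1+f_2)\,dx$. For two normal densities with distinct means and a common covariance, this density is positive and continuous on $(0,1)$. Conditions (i) and (iii) then hold, and $B$ is strictly convex on $S$.

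## § 5. Learning without a teacher: convergence with probability one

From here on the densities are known. We first show that (4.4) holds along almost every path, up to small errors.

**THEOREM 5.1.** *Assume (F1), and let $Q$ have weights in $S_\kappa$ up to instant $n$. Put $\ell=2+\log(1/\kappa)$, and let $0<\delta\le\varepsilon/2$ and $u>0$. Then, for every law of the categories,*

$$P\Big[\big(1-e^\delta(1-\varepsilon)\big)K_n(Q^*)>2e^{2\delta}L_n(Q)+\frac{6\ell u}\delta\Big]\le e^{-u}, \tag{5.1}$$

$$P\Big[L_n(Q^*)>2e^{2\delta}K_n(Q)+\frac{4\ell u}\delta\Big]\le2e^{-u}. \tag{5.2}$$

PROOF. Put $\beta=\delta/\ell$. Every mixture satisfies $f^t_z\le g_t/\kappa$ and $f^t_z\le g^*_t/\kappa$. Thus Lemma 2 applies, and all four losses are bounded.

Let $P'$ be a law of $(\alpha^n,\xi^n)$ with $\Delta=D(P'\|P)<\infty$. We use the notation of Lemma 5. By (2.4),

$$D(\nu_t\|g_t)\le e^\delta D(f^t_{r_t}\|g_t)+\frac2\beta D(\nu_t\|f^t_{r_t}). \tag{5.3}$$

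By (2.2), followed by Lemma 1 and (2.4),

$$\begin{aligned}E'D(f^t_{r_t}\|g_t)&=E'D(f^t_{r_t}\|f^t_{q'_t})+E'D(f^t_{q'_t}\|g_t)\\&\le(1-\varepsilon)E'D(r_t\|q'_t)+e^\delta E'D(p_t\|g_t)+\frac2\beta E'D(q'_t\|q_t).\end{aligned} \tag{5.4}$$

Each of the two error terms sums to at most $\Delta$. For the one in (5.4), the chain rule in the order $\theta_1,x_1,\theta_2,x_2,\dots$ gives $\sum_tE'D(q'_t\|q_t)\le\Delta$.

For the one in (5.3), let $c_t$ be the $P'$-density of $x_t$ given $(\alpha^n,\xi^{t-1})$. Further conditioning on $\zeta^n$ does not change it. Hence $\nu_t=E'[c_t\mid\mathcal G_{t-1}]$, while $f^t_{r_t}=E'[f^t_{\theta_t}\mid\mathcal G_{t-1}]$. Joint convexity and the chain rule in the order $\alpha^n,x_1,\dots,x_n$ give
$$\sum_tE'D(\nu_t\|f^t_{r_t})\le\sum_tE'D(c_t\|f^t_{\theta_t})\le\Delta.$$

Substituting in (4.2) and using (4.3), we obtain
$$E'K_n(Q^*)\le(1+e^{2\delta})E'L_n(Q)+e^\delta(1-\varepsilon)E'K_n(Q^*)+\frac{2(1+e^\delta)}\beta\Delta.$$
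Since $2(1+e^\delta)\le6$, the bounded variable
$$X=\frac\beta6\Big[\big(1-e^\delta(1-\varepsilon)\big)K_n(Q^*)-2e^{2\delta}L_n(Q)\Big]$$
satisfies $E'X\le D(P'\|P)$ for every $P'$. The choice $dP'=e^X\,dP/E\,e^X$ gives $E\,e^X\le1$. Markov's inequality now proves (5.1).

For (5.2), let $Y$ be the left side of (4.5). By Jensen's inequality and (2.3), $\int p_te^{\beta\varphi_t}\le1+\beta e^\delta k_t$. Using this and the second part of (2.3), and conditioning successively on $\mathcal H_{n-1},\mathcal H_{n-2},\dots$, we get
$$E\exp\Big\{\beta\Big[\sum_t\varphi_t(x_t)-e^\delta K_n(Q)\Big]\Big\}\le1,\qquad E\exp\big\{\beta\big[e^{-\delta}L_n(Q^*)-Y\big]\big\}\le1.$$
Outside an event of probability at most $2e^{-u}$, (4.5) then gives
$$e^{-\delta}L_n(Q^*)\le(1+e^\delta)K_n(Q)+2u/\beta,$$
which implies (5.2). ∎

For two sequences in $S$, put
$$d_n(z,w)=\frac1n\sum_{t\le n}|z_t-w_t|.$$
We call a set $Z\subset S^{\mathbb N}$ *thin* if, for every $\lambda>0$, there are finite sets $N_n\subset S^n$ such that
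$$\#N_n\le e^{\lambda n}\ \text{ for all large }n,\qquad \limsup_{n\to\infty}d_n(z,N_n)\le\lambda\ \text{ for every }z\in Z.$$
For example, the convergent sequences, which are the ones occurring in [1], form a thin set.

**LEMMA 6.** *Assume (F1) and (F2), and let $0<\lambda\le1$. There is $\lambda'>0$, depending only on $\lambda,s,\varepsilon,\gamma$, with the following property. For every estimator $w$ there are sets $N_n\subset S^n$, with $\#N_n\le e^{\lambda n}$ for large $n$, such that under every law of the categories, almost surely for all large $n$,*
$$d_n(q,w)\le\lambda'\quad\text{implies}\quad d_n(q,N_n)\le\lambda.$$

PROOF. Put
$$c=\min(\lambda,\gamma^2\lambda^2/8),\qquad \sigma=c\varepsilon/100,\qquad \lambda'=\sigma^2/s.$$
Let $Q$ have the weights $w^\sigma_t$. By Lemma 3, $d_n(q,w)\le\lambda'$ implies $L_n(Q)\le3\sigma n$.

Apply (5.1) with $\delta=\varepsilon/2$ and $u=2\log n$, noting that $1-e^{\varepsilon/2}(1-\varepsilon)\ge\varepsilon/2$. By the Borel–Cantelli lemma, almost surely
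$$K_n(Q^*)\le(4e/\varepsilon)L_n(Q)+O(\log n).$$
Hence, almost surely for all large $n$, the inequality $d_n(q,w)\le\lambda'$ places $(q_1,\dots,q_n)$ in the set
$$A_n=\big\{z\in S^n:\ D(f^1_{z_1}\otimes\dots\otimes f^n_{z_n}\,\|\,Q^*)\le cn/2\big\}.$$
This set does not depend on the law of the categories. Let $N_n$ be a maximal subset of $A_n$ whose mutual $d_n$-distances exceed $\lambda$. Every point of $A_n$ is then within $\lambda$ of $N_n$.

For distinct $z,z'\in N_n$, the inequality $\int\sqrt{ab}\le1-\frac18(\int|a-b|)^2$ and (F2) give
$$\prod_t\int\sqrt{f^t_{z_t}f^t_{z'_t}}\le\exp\Big(-\frac{\gamma^2}8\sum_t|z_t-z'_t|^2\Big)\le e^{-cn}.$$
If $N_n$ contained $M=\lfloor e^{cn}\rfloor$ points, Lemma 4 would give $\log(M/4)\le cn/2$. This is false for large $n$, so $\#N_n\le e^{cn}\le e^{\lambda n}$. ∎

**THEOREM 5.2.** *Assume that the densities are known and satisfy (F1) and (F2).*

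(a) *For every estimator $w$ there is a thin Borel set $Z$ such that, under every law of the categories, almost surely $d_n(q,w)\to0$ implies $q\in Z$.*

(b) *For every thin set $Z$ there is an estimator $w$ such that, under every law of the categories, almost surely $q\in Z$ implies $d_n(q,w)\to0$.*

*Consequently, a class admits an estimator with $d_n(q,w)\to0$ almost surely under each of its laws if and only if one thin set contains $q$ almost surely under each of its laws.*

PROOF. (a) Let $N_{n,k}$ be the sets of Lemma 6 for $\lambda=1/k$, and take

$$Z=\bigcap_{k\ge1}\Big\{z:\ \limsup_{n\to\infty}d_n(z,N_{n,k})\le1/k\Big\}. \tag{5.5}$$

(b) For $j\ge1$, let $N_{n,j}$ be sets as in the definition of thinness, for $\lambda=4^{-j}$. We may take them nonempty. Put $\sigma(t,j)=\max(2^{-j},1/(t+1))$.

For each $v\in N_{n,j}$, form the sequence that equals $v_t^{\sigma(t,j)}$ for $t\le n$ and the uniform vector afterwards. Give it the mass $2^{-j}/(n(n+1)\,\#N_{n,j})$. Let $Q$ be the resulting mixture of product densities. Up to instant $n$, its weights lie in $S_\kappa$ with $\kappa=1/(s(n+1))$.

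Bounding $Q$ below by a single component and using Lemma 3, we find
$$K_n(Q)\le\log\big(2^jn(n+1)\,\#N_{n,j}\big)+2\sum_{t\le n}\sigma(t,j)+s\,2^jn\,d_n(q,N_{n,j}).$$
If $q\in Z$, it follows that $\limsup K_n(Q)/n\le4^{-j}+(2+s)2^{-j}$ for every $j$. Thus $K_n(Q)=o(n)$.

By (5.2) with $\delta=\varepsilon/2$ and $u=2\log n$, almost surely
$$L_n(Q^*)\le2e\,K_n(Q)+O(\log^2n).$$
Let $w$ be the weights of $Q^*$. By (F2) and Pinsker's inequality, $\gamma^2d_n(q,w)^2\le2L_n(Q^*)/n$. This proves (b). ∎

**REMARK 1 (classification).** Suppose also that the densities do not vary with $t$ and that $B$ is strictly convex on $S$. By compactness, the right side of (3.5) is bounded away from zero whenever $|q_t-w_t|$ is. Together with (3.4), this shows that Theorem 5.2 remains true with decision rules in place of estimators, and with $n^{-1}\sum_{t\le n}e_t\to0$ in place of $d_n(q,w)\to0$.

**REMARK 2 (a teacher who is sometimes absent).** Let a teacher disclose each category independently with probability $\pi<1$, and regard his answer as part of the pattern. The new densities satisfy (F1) with the constant $(1-\pi)\varepsilon$, and they satisfy (F2). Thinness does not refer to the densities, so the classes for which $(q_t)$ can be learned are the same as with no teacher.

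**REMARK 3 (use of the present pattern).** The estimator of [1] uses $x_t$ as well as $\xi^{t-1}$. Part (a) holds for such estimators too. Indeed, let $\tilde w_t$ minimize
$$\Psi_t(z)=\int|w_t(\xi^{t-1},x)-z|\,f^t_z(x)\,dx$$
over $S$. Any two mixtures overlap by at least $\varepsilon$, so
$$\varepsilon|\tilde w_t-q_t|\le\Psi_t(\tilde w_t)+\Psi_t(q_t)\le2E\big[\,|w_t-q_t|\ \big|\ \mathcal H_{t-1}\big].$$
By the strong law for bounded martingale differences, $d_n(q,w)\to0$ almost surely implies $d_n(q,\tilde w)\to0$. In particular, thinness is necessary for the convergence $|w_t-q_t|\to0$ of the kind studied in [1]. We assert its sufficiency only for time averages.

## § 6. Stationary categories

Let $(\theta_t)_{t\in\mathbb Z}$ be stationary and ergodic, with observation starting at $t=1$. Put
$$\mathcal T=\bigcap_k\sigma(\theta_j:j\le-k),\qquad \bar q_t(i)=P[\theta_t=i\mid\theta_j,\ j<t].$$
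Measurability is understood up to null sets. We use three classical facts.

(E1) A finite-valued function $Y_0$ of the process generates a stationary process $(Y_t)$ of entropy zero if and only if $Y_0$ is $\mathcal T$-measurable [12].

(E2) For an ergodic finite-valued process of entropy $h$, the probability of the observed word $(Y_1,\dots,Y_n)$ is almost surely $e^{-hn+o(n)}$. This is the Shannon–McMillan–Breiman theorem [14].

(E3) On each finite alphabet there is a sequence of prefix codes whose length per symbol tends almost surely to the entropy, for every ergodic process [14].

**THEOREM 6.1.** *Assume that the densities are known and satisfy (F1) and (F2).*

(a) *There is one estimator $w$ such that $d_n(q,w)\to0$ almost surely under every stationary ergodic law whose categories are conditionally independent given $\mathcal T$.*

(b) *For every other stationary ergodic law there is $\lambda'>0$ such that every estimator, even one designed for this law, satisfies $\liminf d_n(q,w)\ge\lambda'$ almost surely.*

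PROOF. The field $\mathcal T$ is shift invariant and is contained in every $\sigma(\theta_j:j<t)$. Hence the categories are conditionally independent given $\mathcal T$ if and only if $\bar q_0$ is $\mathcal T$-measurable.

By the ergodic theorem, for each $k$, almost surely
$$\limsup_nd_n(q,\bar q)\le E\sup_{j\ge k}\big|P[\theta_0=\cdot\mid\theta_{-j},\dots,\theta_{-1}]-\bar q_0\big|.$$
The right side tends to 0 by martingale convergence. Therefore

$$d_n(q,\bar q)\to0\quad\text{almost surely.} \tag{6.1}$$

(a) For each $k$, fix a finite $1/k$-net of $S$ and a Borel map $z\mapsto[z]$ to a nearest point of the net. Let $N_{n,k}$ consist of the words of length $n$ over the net whose code in (E3) has length at most $n/k$, in natural units. By Kraft's inequality, $\#N_{n,k}\le e^{n/k}$. With these sets, (5.5) defines a thin set $Z$ that does not depend on the law.

If $\bar q_0$ is $\mathcal T$-measurable, then $([\bar q_t])$ has entropy zero by (E1). Almost surely its initial word of length $n$ lies in $N_{n,k}$ for all large $n$. By (6.1), $q\in Z$ almost surely, and Theorem 5.2(b) applies.

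(b) Suppose that $\bar q_0$ is not $\mathcal T$-measurable. Then there are a category $i$ and a number $b$, not an atom of $\bar q_0(i)$, such that the event $\{\bar q_0(i)>b\}$ is not in $\mathcal T$. By (E1), the process $Y_t=1\{\bar q_t(i)>b\}$ has entropy $h>0$.

Choose $r\in(0,1/2)$ with binary entropy less than $h/4$. Then choose $a>0$ with $P[\,|\bar q_0(i)-b|\le a\,]<r/2$, and finally
$$0<\lambda<\min(h/4,\ ar/2).$$
Take $\lambda'$ from Lemma 6, and let $N_n$ be the sets that the lemma assigns to the estimator $w$.

For $z\in N_n$, the word $(1\{z_t(i)>b\})_{t\le n}$ can differ from $(Y_t)_{t\le n}$ only at instants where $|\bar q_t(i)-b|\le a$ or $|\bar q_t-z_t|>a$. By the ergodic theorem and (6.1), almost surely for all large $n$, there are at most $rn$ such instants whenever $d_n(q,z)\le\lambda$.

Thus, for large $n$, the inequality $d_n(q,N_n)\le\lambda$ places $(Y_1,\dots,Y_n)$ in a nonrandom set of at most $e^{\lambda n}e^{hn/4}\le e^{hn/2}$ words. The words of this set that have probability at most $e^{-3hn/4}$ have total probability at most $e^{-hn/4}$. By (E2) and the Borel–Cantelli lemma, almost surely $d_n(q,N_n)\le\lambda$ occurs only finitely often. Lemma 6 now gives $d_n(q,w)>\lambda'$ for all large $n$. ∎

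Case (a) contains the independent sequences and all sequences of entropy zero. On the other hand, $\mathcal T$ is trivial for an irreducible aperiodic Markov chain, for any function of such a chain, and for any $\alpha$-mixing sequence. Among these laws, therefore, only the independent ones allow $(q_t)$ to be learned without a teacher. Under the hypotheses of Remark 1, the same dichotomy decides whether an observer without a teacher can attain, in time average, the probability of misclassification of the Bayes rule with a teacher.
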